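# Offline Reinforcement Learning with Over-parameterized Neural Dynamics: The Optimal Exponent in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep fitted $Q$-iteration usually assume that the Bellman operator produces smooth functions. We replace this by an assumption on the system: the next state is the output of a random norm-constrained ReLU network of arbitrary width, and the mean reward is also such a network. The law of the random network is unknown and its draws are unobserved. Deterministic dynamics are allowed.

For finitely many actions, a finite concentration coefficient and one $\beta$-mixing trajectory of polylogarithmic mixing time, we construct a fitted $Q$-iteration whose policy error is at most of order
$$(d/n)^{\theta},\qquad \theta=\min\Big\{\frac14,\ \frac{\log(1/\gamma)}{2\log\lambda}\Big\},$$
up to logarithms, with the other model parameters fixed. Here $d$ is the dimension, $\gamma$ the discount factor and $\lambda\ge1$ the Wasserstein Lipschitz constant of the transition kernel.

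No estimator improves this exponent once $d\ge\log_2n+6$, the depth is at least $3$ and the norm budget is at least $27\lambda$. If also $\gamma^2\lambda\ge1$ and $d$ lies between $2\log_2 n+12$ and an explicit power of $n$, the dependence on $d$ is optimal as well. The guarantees are statistical and assume near-exact empirical minimization.

**Keywords:** Deep reinforcement learning, Inherent Bellman error, Minimax rate, Norm-constrained networks, $\beta$-mixing

## 1 Introduction

Consider the controlled system
$$X'=\psi_W(X,A),\tag{1}$$
where $X$ is the state, $A$ is the action, $(X,A)\in[0,1]^d$, and $W$ is unobserved noise drawn afresh at each step. From $n$ dependent transitions and their rewards, we seek a policy $\widehat\pi$ with small error
$$\mathbb E\|Q^*-Q^{\widehat\pi}\|_{L^1(\nu)}.$$
Here $Q^\pi$ is the discounted action-value function of $\pi$, $Q^*$ is the optimal one, and $\nu$ is an evaluation distribution. We assume that each $\psi_W$ is a norm-constrained ReLU network. The law of $\psi_W$ is unknown and need not produce a transition density.

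Feng et al. (2023) studied over-parameterized deep fitted $Q$-iteration (ODFQI) with these networks as value functions. Assuming that every Bellman target is $\zeta$-Hölder, they obtained the rate $n^{-\zeta/(4\zeta+2d+2)}$. Their Remark 22 relates this completeness assumption to the inherent Bellman error of Munos and Szepesvári (2008). Closure assumptions also underlie Fan et al. (2019) and Halgryn et al. (2026), and the Barron-space analyses of Long et al. (2022) and Liu et al. (2022). They are usually justified by a smooth transition density. Xie and Jiang (2021) need only realizability of $Q^*$, but they require transition densities that are bounded relative to the data distribution. Realizability and ordinary concentrability alone are insufficient (Foster et al., 2022).

Model (1) can lack such smoothing altogether. Value functions can be far more complex than the dynamics (Dong et al., 2020), and they may be only Hölder continuous when the dynamics expand faster than rewards are discounted (Maran et al., 2023; Wang et al., 2023). Jentzen et al. (2025) proved approximation results for Bellman equations with network dynamics, but did not address estimation from data.

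The two standard routes both meet an obstacle. The inherent Bellman error of the norm-constrained class can stay bounded away from zero at every depth, however large the width and norm budget become (Proposition 6). The transition kernel cannot be learned quickly either. Model (1) includes every state-independent law on a $d_x$-dimensional cube, and for $d_x\ge3$ such a law cannot be estimated faster than $n^{-1/d_x}$ in Wasserstein distance (Singh and Póczos, 2018).

We instead place the previous value estimate, frozen, on top of the networks being fitted. This is the value-aware principle of Farahmand (2018) and Ayoub et al. (2020), the closest earlier work. The frozen layers then enter the statistical error only through their Lipschitz constant. To reach the optimal exponent, we split the value estimate into increments over horizons and fit one kernel to all increments with suitable weights. Related decompositions appear in Romoff et al. (2019) and De Asis et al. (2020). Mixtures of Lipschitz maps were proposed as transition models by Asadi et al. (2018).

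Our contributions are the following. All upper bounds assume finitely many actions, stationary $\beta$-mixing data and a finite concentration coefficient.

- We prove an oracle inequality that gives the rate $(d/n)^\theta$, up to logarithms, under model (1) with polylogarithmic mixing time (Theorem 10 and Corollary 11). The bound is free of the width and polynomial in the horizon. The exponent equals $1/4$ exactly when $\gamma^2\lambda\le1$, which includes systems whose value functions are not Lipschitz.
- We prove that $\theta$ is the optimal exponent when $d\ge\log_2n+6$, $L\ge3$ and $M\ge27\lambda$, where $L$ is the depth and $M$ the norm budget. When $\gamma^2\lambda\ge1$, we determine the minimax rate in both $n$ and $d$, up to logarithms, over a polynomial range of dimensions (Theorem 14 and Corollary 15).
- We show that ODFQI with growing depth and budget has a rate that is logarithmic in $d$, with an exponent of order $1-\gamma$ (Theorem 13). For two actions and $L\ge3$, $M\ge27$, no estimator has logarithmic dependence on $d$ with an exponent of larger order.

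### 1.1 Outlines

Section 2 defines the networks and the model. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. The longer proofs are in Appendix A.

### 1.2 Notations

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and use $\vee,\wedge$ for maximum and minimum. For a matrix, $\|A\|$ is the largest $\ell_1$ norm of a row. For functions, $\|\cdot\|_2$ is the $L^2(\mu)$ norm, where $\mu$ is the state-action distribution of the data. With independent uniform signs $\epsilon_i$, let
$$\mathfrak R_k(\mathcal H)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{f\in\mathcal H}\frac1k\sum_{i=1}^k\epsilon_if(z_i).$$
All empirical minimizations are carried out measurably, to within $1/n$ of the infimum.

## 2 ReLU neural networks with constrained weights and neural dynamics

Let $\sigma(x)=x\vee0$. Following Jiao et al. (2023) and Feng et al. (2023), $\mathcal F(G,L,M)$ consists of the networks
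$$\psi_0(z)=z,\qquad\psi_{l+1}(z)=\sigma(A_l\psi_l(z)+b_l),\qquad\psi(z)=A_L\psi_L(z)$$
of width at most $G$ that satisfy
$$\|A_L\|\prod_{l=0}^{L-1}\big(\|(A_l,b_l)\|\vee1\big)\le M.$$
We take $M\ge1$ and put
$$\mathcal F(L,M)=\bigcup_G\mathcal F(G,L,M),\qquad S=M^2\{L+2+\log(d+1)\}.$$

Parts (a) and (b) of the next lemma follow from Lemmas 24 and 25 of Feng et al. (2023). Part (c) is due to Golowich et al. (2018), in the form of Proposition 2.1 and Lemma 2.3 of Jiao et al. (2023).

**Lemma 1**

*(a) The classes increase with $G,L,M$. Each member can be written with $\|(A_l,b_l)\|\le1$ for $l<L$ and $\|A_L\|\le M$. In particular, it is $M$-Lipschitz for $\|\cdot\|_\infty$.*

*(b) Under composition, depths add and budgets multiply. Precomposing with an affine map satisfying $\|(A,b)\|\le1$ changes neither. Stacking outputs takes the largest depth and the largest budget. A linear combination $\sum_ic_i\psi_i$ has the largest depth and budget $\sum_i|c_i|M_i$.*

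*(c) For scalar networks on $[0,1]^d$, $\mathfrak R_k(\mathcal F(L,M))\le\sqrt{2S/k}$.*

We use two explicit constructions. For $p,p'\ge0$,
$$p\vee p'=\sigma(p)+2\sigma\big(\tfrac{p'-p}2\big),\qquad p\wedge p'=\sigma(p)-2\sigma\big(\tfrac{p-p'}2\big)\tag{2}$$
have depth $1$ and budget $3$. The triangle wave on $[0,1]$ with $\Lambda_m(i/m)=(-1)^i$ is
$$\Lambda_m(x)=1-2m\sigma(x)+4m\sum_{i=1}^{m-1}(-1)^{i-1}\sigma(x-i/m)\in\mathcal F(m+1,1,8m^2).\tag{3}$$

Let the state space be a Borel set $\mathcal X\subseteq[0,1]^{d_x}$, and let the action set $\mathcal A\subseteq[0,1]^{d-d_x}$ be finite. Rewards lie in $[0,1]$ and have mean $r(x,a)$. The discount factor is $\gamma\in(0,1)$. For a transition kernel $P$, write $Pv(x,a)=\int v\,dP(\cdot|x,a)$. The Bellman operator is
$$\mathcal TQ=r+\gamma P\big(\max_aQ(\cdot,a)\big).$$

Fix a metric $\rho$ on $\mathcal X$ with $\rho(x,x')\le\|x-x'\|_\infty$. Let $\operatorname{Lip}$ denote Lipschitz constants for $\rho$, and put $W_\rho(p,p')=\sup_{\operatorname{Lip}(v)\le1}|\int v\,d(p-p')|$.

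**Definition 2 (Neural dynamics)** *Let $\kappa,\lambda\ge1$.*

- *$\Psi$ is the set of networks in $\mathcal F(L,M)$ that map $\mathcal X\times\mathcal A$ into $\mathcal X$.*
- *A kernel $P'$ is **neural** if there is a random element $\psi$ of $\Psi$ such that $P'(\cdot|x,a)$ is the law of $\psi(x,a)$ for all $(x,a)$.*
- *$\mathcal K$ is the set of neural kernels with $W_\rho(P'(\cdot|x,a),P'(\cdot|x',a))\le\lambda\rho(x,x')$ for all $x,x',a$.*
- *$\mathcal G$ is the set of $[0,1]$-valued $f\in\mathcal F(L,M)$ with $\operatorname{Lip}(f(\cdot,a))\le\kappa$ for all $a$.*

**Remark 3** With $\rho(x,x')=\|x-x'\|_\infty$ and $\lambda=\kappa=M$, the Lipschitz conditions hold automatically. Much smaller values of $\lambda$ are often available.

For a clipped Euler step of size $\tau$ along a $K$-Lipschitz network vector field, $\lambda=1+K\tau$. If $\gamma=e^{-c\tau}$, then $\theta\ge\min\{1/4,c/(2K)\}$ for every step size.

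If Gaussian noise of variance $\varsigma^2$ is added to $\psi\in\Psi$ and the result is clipped to $\mathcal X=[0,1]^{d_x}$, the kernel is neural with depth $L+1$ and budget $3(M+1)$. Take $\rho=\rho_0\wedge\|x-x'\|_\infty$ with $\rho_0=1\wedge\varsigma/(M\sqrt d)$. Bounding $W_\rho$ by $\rho_0$ times total variation gives $\lambda=1$, with $\kappa=M\vee\rho_0^{-1}$, however expanding $\psi$ is.

For a policy $\pi$, let $P^\pi$ be the induced kernel on state-action pairs. As in Fan et al. (2019), define
$$c(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\nu P^{\pi_1}\cdots P^{\pi_m})}{d\mu}\Big\|_2,\qquad C_{\nu,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)\ge1.$$

**Assumption 4** *The transitions $Z_i=(X_i,A_i,R_i,X_i')$ are strictly stationary and $\beta$-mixing. We have $(X_1,A_1)\sim\mu$, and given this pair, $R_1$ has mean $r(X_1,A_1)$ and $X_1'\sim P(\cdot|X_1,A_1)$. Moreover, $C_{\nu,\mu}<\infty$.*

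Here $\beta_s$ is the supremum over $t$ of the total variation distance between the joint law of $(Z_{1:t},Z_{t+s:\infty})$ and the product of its marginals. The assumption covers single trajectories, where $X_i'=X_{i+1}$, as well as independent transitions. We call $\ell_n=\min\{s\ge1:\beta_s\le n^{-2}\}$ the mixing time. It is polylogarithmic in $n$ under exponential mixing.

## 3 Error analysis

We first reduce the policy error to one-step errors. The following is a version of the usual propagation bound (Munos and Szepesvári, 2008; Fan et al., 2019).

**Proposition 5 (Error propagation)** *Let $\widehat Q_0=0$, let $\widehat Q_1,\dots,\widehat Q_J$ be bounded random functions, and put $\varepsilon_j=\widehat Q_j-\mathcal T\widehat Q_{j-1}$. The greedy policy $\pi_J$ of $\widehat Q_J$ satisfies*
$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\le\frac{2}{(1-\gamma)^2}\Big(C_{\nu,\mu}\max_{j\le J}\mathbb E\|\varepsilon_j\|_2+\gamma^J\Big).$$

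### 3.1 Approximation error

For a fixed regression class, the approximation part of $\varepsilon_j$ is usually bounded by the inherent Bellman error. Over-parameterization does not make this quantity small.

**Proposition 6** *Let $\mathcal X=[0,1]$ with one action, $r=0$, $X'=1-|1-2X|$, $\mu$ uniform and $\gamma\ge1/2$. Let $L\ge1$, $M\ge8$ and $G\ge\sqrt M$. If $\mathcal F$ is $\mathcal F(G,L,M)$, or its subset of functions bounded by $1/(1-\gamma)$ in absolute value, then*
$$\sup_{g\in\mathcal F}\inf_{f\in\mathcal F}\|f-\mathcal Tg\|_2\ge1/600.$$

We therefore let the class change with the iteration. Given a function $v$, the class $\mathcal Kv=\{P'v:P'\in\mathcal K\}$ contains $Pv$ whenever $P\in\mathcal K$. For a general Markov decision process, we measure misspecification by
$$\mathcal E=\inf_{f\in\mathcal G}\|f-r\|_2^2+\inf_{P'\in\mathcal K}\int W_\rho\big(P'(\cdot|z),P(\cdot|z)\big)\,d\mu(z).$$

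### 3.2 Statistical error

Given $J$ and a block length $\ell$ with $n\ge4J\ell$, put $k=\lfloor n/(J\ell)\rfloor-1$, so that $k\ge n/(2J\ell)$. Cut the sample into $J$ consecutive segments of length $(k+1)\ell$, and discard the first $\ell$ observations of each. This leaves batches $I_1,\dots,I_J$ of size $k\ell$.

**Lemma 7** *Suppose Assumption 4 holds. Let a class $\mathcal H$ of $[0,b]$-valued functions and a response $y(Z)\in[0,b]$ be determined by the batches before $I_j$, with $\mathfrak R_k(\mathcal H)\le\bar{\mathfrak R}$ surely. Let $f_0$ be the conditional mean of $y(Z)$ given $(X,A)$ for a fresh transition $Z$, and put*
$$\widehat{\mathcal L}(f)=\frac1{|I_j|}\sum_{i\in I_j}\{f(X_i,A_i)-y(Z_i)\}^2.$$
*There is a random variable $\Omega$ with $\mathbb E\Omega\le8b\bar{\mathfrak R}+4b^2k\beta_\ell$ such that, for all $f,f'\in\mathcal H$,*
$$\|f-f_0\|_2^2-\|f'-f_0\|_2^2\le\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f')+\Omega.$$

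The next lemma shows that a frozen value function costs only its Lipschitz constant. Its proof follows the $\ell_\infty$ contraction argument of Foster and Rakhlin (2019).

**Lemma 8** *If $\operatorname{Lip}(v)\le B$, then $\mathfrak R_k(\mathcal Kv)\lesssim B\sqrt{dS/k}\,\log^2(2k)$.*

### 3.3 Oracle inequalities with over-parameterization

For $t\ge1$, define
$$B_t=\kappa\sum_{s=0}^{t-1}(\gamma\lambda)^s,\qquad w_t=(\gamma^{t-1}B_t)^{1/2}.$$
The algorithm maintains functions $Q_{j,t}$ for $1\le t\le j$, where $Q_{j,t}$ looks $t$ steps ahead. Write
$$V_{j,0}=0,\qquad V_{j,t}=\max_aQ_{j,t}(\cdot,a),\qquad U_{j,t}=V_{j,t}-V_{j,t-1}.$$

**Algorithm 1 (Multi-horizon fitted $Q$-iteration)**

1. Fit $\widehat r\in\mathcal G$ to the rewards in $I_1$ by least squares. Set $Q_{1,1}=\widehat r$.
2. For $j=2,\dots,J$, let $\widehat P_j$ minimize
$$\sum_{t=1}^{j-1}\frac1{w_t|I_j|}\sum_{i\in I_j}\big\{P'U_{j-1,t}(X_i,A_i)-U_{j-1,t}(X_i')\big\}^2\tag{4}$$
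over $P'\in\mathcal K$. Set $Q_{j,t}=\widehat r+\gamma\widehat P_jV_{j-1,t-1}$ for $t=1,\dots,j$.
3. With $\widehat Q_j=Q_{j,j}$, return the greedy policy $\pi_J$ of $\widehat Q_J$.

**Lemma 9** *For $1\le t\le j$, we have $0\le U_{j,t}\le\gamma^{t-1}$ and $\operatorname{Lip}(U_{j,t})\le2B_t$.*

**Proof** For $t=1$, we have $Q_{j,1}=\widehat r\in[0,1]$ and $\operatorname{Lip}(V_{j,1})\le\kappa=B_1$. For $t\ge2$, induction gives
$$Q_{j,t}-Q_{j,t-1}=\gamma\widehat P_jU_{j-1,t-1}\in[0,\gamma^{t-1}],\qquad\operatorname{Lip}(Q_{j,t}(\cdot,a))\le\kappa+\gamma\lambda B_{t-1}=B_t.$$
Maximizing over actions preserves both bounds. Finally, $\operatorname{Lip}(U_{j,t})\le B_t+B_{t-1}\le2B_t$. ■

It matters that one kernel is used for all horizons. This keeps the recursion for $B_t$ exact, whereas losing a constant factor at each iteration would change the exponent.

**Theorem 10 (Oracle inequality)** *Suppose Assumption 4 holds and $n\ge4J\ell$. Put*
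$$\delta^2=\sqrt{dS/k}\,\log^2(2k)+k\beta_\ell+\mathcal E.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\lesssim\frac{C_{\nu,\mu}\sqrt\kappa\,J^{3/2}(1\vee\gamma^2\lambda)^{(J-1)/2}\,\delta+\gamma^J}{(1-\gamma)^2}.$$
*The same holds if $\mathcal K$ is replaced, in both the algorithm and $\mathcal E$, by any nonempty subclass.*

**Corollary 11** *Suppose Assumption 4 holds, $r\in\mathcal G$, $P\in\mathcal K$ and $n>dS$. Let*
$$\theta=\min\Big\{\frac14,\frac{\log(1/\gamma)}{2\log\lambda}\Big\},\qquad J=\Big\lceil\frac{\theta\log(n/(dS))}{\log(1/\gamma)}\Big\rceil,\qquad\ell=\ell_n,$$
*with $\theta=1/4$ for $\lambda=1$. If $n\ge4J\ell_n$, then*
$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\lesssim\frac{C_{\nu,\mu}\sqrt\kappa\,\ell_n^{1/4}(\log n)^{11/4}}{(1-\gamma)^{15/4}}\Big(\frac{dS}n\Big)^\theta.$$

The threshold $\gamma^2\lambda=1$ arises as follows. When $\gamma\lambda>1$, the increment at horizon $t$ has height of order $\gamma^t$ and slope of order $(\gamma\lambda)^t$. Its regression error is governed by their geometric mean, $(\gamma^2\lambda)^{t/2}$. Thus the exponent $1/4$ survives beyond $\gamma\lambda=1$, where the Lipschitz bound on value functions breaks down.

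**Remark 12** Suppose we use the subclass of mixtures of networks that are individually $\lambda$-Lipschitz in the state. Objective (4) depends on $P'$ through at most $n$ numbers. By Carathéodory's theorem, mixtures of $n+1$ networks then have the same infimum as all mixtures. Hence every $\widehat Q_j$ can be taken to be a finite ReLU network, with fitted lower layers and frozen copies of $\widehat Q_{j-1}$ above them. Its size may grow exponentially in $j$, but this size does not enter the bound.

### 3.4 Logarithmic dependence on the dimension

ODFQI also works under model (1) if its class grows with the iteration. Put
$$l_A=\lceil\log_2|\mathcal A|\rceil,\qquad\bar M=3^{l_A}M,\qquad L_j=j(L+l_A),\qquad M_j=M\sum_{s<j}(\gamma\bar M)^s.$$
Let $\mathcal F_j$ consist of the functions in $\mathcal F(L_j,M_j)$ with values in $[0,1/(1-\gamma)]$. Starting from $\widehat Q_0=0$, let $\widehat Q_j\in\mathcal F_j$ be the least-squares fit of $R_i+\gamma\max_a\widehat Q_{j-1}(X_i',a)$ on $I_j$.

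**Theorem 13** *Suppose Assumption 4 holds, $r\in\mathcal G$ and $P$ is neural. Let*
$$\theta'=\min\Big\{\frac14,\frac{\log(1/\gamma)}{2\log(\bar M/\gamma)}\Big\},\qquad J=\Big\lceil\frac{\theta'\log n}{\log(1/\gamma)}\Big\rceil,\qquad\ell=\ell_n.$$
*If $n\ge2$ and $n\ge4J\ell_n$, then for a constant $C'$ depending only on $\gamma,L,M,|\mathcal A|$,*
$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\le C'C_{\nu,\mu}\{\ell_n\log(d+1)\}^{1/4}\,n^{-\theta'}\log n.$$

When $\bar M>1$, the exponent $\theta'$ has order $1-\gamma$ as $\gamma\to1$. The next section shows that this is the price of logarithmic dependence on $d$.

## 4 Minimax lower bounds

Fix $\gamma\in(0,1)$, $\lambda,\kappa\ge1$, $L\ge3$ and $M\ge27\lambda$. Take $\mathcal X=[0,1]^{d-1}$, $\mathcal A=\{0,1\}$ and $\rho(x,x')=\|x-x'\|_\infty$. Define
$$\mathfrak m(n,d)=\inf_{\widehat\pi}\ \sup\ \mathbb E\|Q^*-Q^{\widehat\pi}\|_{L^1(\mu)}.$$
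The infimum is over all estimators of a possibly randomized policy. The supremum is over problems such that

- $r\in\mathcal G$, $P\in\mathcal K$ and $C_{\mu,\mu}\le2$;
- the data are a stationary trajectory of the uniform policy, with $\beta_s\le(1-c_0/\log n)^{s-1}$.

Here $c_0>0$ is a sufficiently small constant depending only on $\lambda$. These problems have $\ell_n=O(\log^2n)$.

**Theorem 14** *There is $c>0$, depending only on $\gamma$ and $\lambda$, with the following property. Let $h\ge1$ be an integer and $D=2^h$, with $2D\le n$ and $3D+\log_2n\le d$. Then*
$$\mathfrak m(n,d)\ge c(\log n)^{-3}\,\gamma^h(D/n)^{1/4}.\tag{5}$$
*If $\gamma^2\lambda\ge1$, then also*
$$\mathfrak m(n,d)\ge c(\log n)^{-3}\min\{\gamma^h,(D/n)^\theta\}.\tag{6}$$
*Both bounds remain true for independent transitions.*

**Corollary 15** *For $n\ge4$, the following hold with a constant $c>0$ depending only on $\gamma$ and $\lambda$.*

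*(a) If $d\ge\log_2n+6$, then $\mathfrak m(n,d)\ge c\,n^{-\theta}/\log^3n$.*

*(b) If $\gamma^2\lambda\ge1$ and $2\log_2n+12\le d\le n^{1/(1+2\log_2\lambda)}$, then $\mathfrak m(n,d)\ge c\,(d/n)^\theta/\log^3n$.*

*(c) If $2\log_2n+12\le d\le n$, then $\mathfrak m(n,d)\ge c\,d^{-\log_2(1/\gamma)}(d/n)^{1/4}/\log^3n$.*

*(d) $\mathfrak m(n,3n)\ge c\,n^{-\log_2(1/\gamma)}/\log^3n$.*

**Proof** For (a), take $h=1$. For (b) and (c), let $D$ be the largest power of two not exceeding $d/6$, so that $D>d/12$. In (b), the inequality $\gamma^h\ge(D/n)^\theta$ is equivalent to $D^{1+2\log_2\lambda}\le n$. For (d), use (5) with the largest power of two $D\le n/2$. ■

Part (a) and Corollary 11 identify $\theta$ as the best exponent in any bound that is polynomial in $d$. In the range of (b), the minimax rate is $(d/n)^\theta$ up to logarithms. By (d), a bound that is polylogarithmic in $d$ has exponent at most $\log_2(1/\gamma)$, even for nonexpansive dynamics. Regression with the same networks behaves differently, since by Lemma 1(c) it pays only $\log d$.

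## 5 Conclusion

Under concentrability and fast mixing, norm-constrained neural dynamics allow offline reinforcement learning with a sample size nearly linear in the dimension. No transition density or smoothness of Bellman images is required. In high dimensions, the optimal exponent changes at $\gamma^2\lambda=1$.

The results have limits. Our model assumption and the Hölder assumption of Feng et al. (2023) are different conditions, and we do not claim that one contains the other. The algorithm uses $L,M,\kappa,\lambda,\rho$ and a mixing time, and we give no efficient implementation. The lower bounds need $d$ of order at least $\log n$, so faster rates in fixed dimension are not excluded. For $\gamma^2\lambda<1$, a factor $d^{\log_2(1/\gamma)}$ separates the upper bound from Corollary 15(c). We have not optimized the powers of $1/(1-\gamma)$.

## Appendix A. Proofs

### A.1 Proof of Proposition 5

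Put $e_j=|Q^*-\widehat Q_j|$, and let $\bar\pi_j(x)$ maximize $e_j(x,\cdot)$. Since $Q^*=\mathcal TQ^*$,
$$e_j\le\gamma P^{\bar\pi_{j-1}}e_{j-1}+|\varepsilon_j|,\qquad e_0\le1/(1-\gamma).\tag{7}$$
Greediness gives $\max_aQ^*(x,a)-Q^*(x,\pi_J(x))\le2\max_ae_J(x,a)$. Hence
$$0\le Q^*-Q^{\pi_J}\le2\gamma P^{\bar\pi_J}e_J+\gamma P^{\pi_J}(Q^*-Q^{\pi_J}),$$
and iteration yields
$$Q^*-Q^{\pi_J}\le2\sum_{s\ge0}\gamma^{s+1}(P^{\pi_J})^sP^{\bar\pi_J}e_J.$$
Insert the iterated form of (7), integrate against $\nu$, and apply Cauchy–Schwarz:
$$\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}\le2\sum_{s\ge0}\sum_{i=0}^{J-1}\gamma^{s+i+1}c(s+i+1)\|\varepsilon_{J-i}\|_2+\frac{2\gamma^{J+1}}{(1-\gamma)^2}.$$
At most $m$ pairs $(s,i)$ satisfy $s+i+1=m$. Taking expectations proves the claim. ■

### A.2 Proof of Proposition 6

We first bound the variation of the derivative independently of depth. A closely related univariate bound is due to Nakhleh and Nowak (2026).

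Extend a continuous piecewise linear function $g$ on $[0,1]$ by constants, and let $N(g)$ be the total variation of $g'$ on $\mathbb R$. This is a seminorm with $N(1)=0$ and $N(x)=2$. Since $g'$ has compact support, $N(g)$ is twice the total size of its downward jumps.

The derivative of $\sigma\circ g$ can jump downward only where $g>0$, and there its jumps are those of $g'$. Thus $N(\sigma\circ g)\le N(g)$. By Lemma 1(a), $N(f)\le2M$ for all $f\in\mathcal F$.

Let $\phi_t(x)=\sqrt2\cos(2^t\pi x)$ and $c_t=\sup_{f\in\mathcal F}\langle f,\phi_t\rangle$. Two integrations by parts give
$$c_t\le\frac{2\sqrt2\,M}{\pi^24^t}.$$
Choose $t_0\ge0$ with $8\cdot4^{t_0}\le M<32\cdot4^{t_0}$, and put $\alpha=4\sqrt2/\pi^2$. Then $c_{t_0+5}\le\alpha/64$. By (3), $\Lambda_{2^{t_0}}\in\mathcal F$, so
$$c_{t_0}\ge\langle\Lambda_{2^{t_0}},\phi_{t_0}\rangle=\alpha.$$

The tent map $T(x)=1-|1-2x|$ preserves $\mu$, and $\phi_t\circ T=\phi_{t+1}$. Therefore $\langle\mathcal Tg,\phi_{t+1}\rangle=\gamma\langle g,\phi_t\rangle$. If $e$ denotes the inherent Bellman error, it follows that $c_{t+1}\ge\gamma c_t-e$. Five applications give $\alpha/64\ge\alpha/32-5e$. Hence $e\ge\alpha/320>1/600$. ■

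### A.3 Proofs of Lemmas 7 and 8

**Proof of Lemma 7** Let $\mathcal L(f)$ be the squared-loss risk on a fresh transition. It differs from $\|f-f_0\|_2^2$ by a term that does not depend on $f$. The pathwise inequality therefore holds with
$$\Omega=\sup_{\mathcal H}(\mathcal L-\widehat{\mathcal L})+\sup_{\mathcal H}(\widehat{\mathcal L}-\mathcal L).$$

Split $I_j$ into $\ell$ subsequences, each with $k$ indices at spacing $\ell$. Each supremum is at most the average of its versions over these subsequences.

Fix one subsequence. As in Yu (1994), separate its observations from their past one at a time, starting with the last. Its joint law with the earlier batches is then within $k\beta_\ell$, in total variation, of the law under which it is i.i.d. and independent of those batches.

Under the latter law, condition on the earlier batches. The squared loss is $2b$-Lipschitz on $[0,b]$, so symmetrization and contraction bound the expectation of either supremum by $4b\bar{\mathfrak R}$. Each supremum lies in $[-b^2,b^2]$, so changing the law costs at most $2b^2k\beta_\ell$. Adding the two bounds completes the proof. ■

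**Proof of Lemma 8** By scaling, take $B=1$. The values of $v$ then lie in an interval of length one. A linear functional of a mixture is at most its supremum over the components, so
$$\mathfrak R_k(\mathcal Kv)\le\mathfrak R_k(v\circ\Psi).$$

Each coordinate of $\psi\in\Psi$ is a $[0,1]$-valued member of $\mathcal F(L,M)$. If this scalar class shatters $m$ points with margin $u$, its Rademacher average on those points is at least $u$. Lemma 1(c) then gives $m\le2S/u^2$.

We use the following consequence of Theorem 12.8 of Anthony and Bartlett (1999). If a $[0,1]$-valued class has fat-shattering dimension $m$ at scale $u/4$, with $0<u\le1$, then on any $k$ points it has a sup-norm $u$-cover of logarithmic size $\lesssim(1+m)\log^2(2k/u)$.

Take the product of these covers over the at most $d$ coordinates. At the cost of doubling the radius, the centers can be chosen in $\Psi$. Since $v$ is $1$-Lipschitz for $\|\cdot\|_\infty$, the covering numbers of $v\circ\Psi$ on the $k$ points satisfy
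$$\log\mathcal N(u)\lesssim dSu^{-2}\log^2(4k/u).$$
Dudley's entropy bound, truncated at $1/k$, now gives
$$\mathfrak R_k(v\circ\Psi)\lesssim\frac1k+\frac1{\sqrt k}\int_{1/k}^1\sqrt{\log\mathcal N(u)}\,du\lesssim\sqrt{dS/k}\,\log^2(2k).\qquad■$$

### A.4 Proofs of Theorem 10 and Corollary 11

Note that $1/n\lesssim\delta^2$. Lemmas 1(c) and 7, applied to the reward regression, give $\mathbb E\|\widehat r-r\|_2^2\lesssim\delta^2$. This controls $\varepsilon_1=\widehat r-r$.

Fix $j\ge2$ and abbreviate $U_t=U_{j-1,t}$. These functions are determined by the batches before $I_j$, and $\sum_{t<j}U_t=\max_a\widehat Q_{j-1}(\cdot,a)$. Hence
$$\varepsilon_j=\widehat r-r+\gamma\sum_{t<j}(\widehat P_j-P)U_t.\tag{8}$$

Apply Lemma 7 to the class $\mathcal KU_t$ and the response $U_t(X')$, whose conditional mean is $PU_t$. By Lemma 9, we may take $b=\gamma^{t-1}$. By Lemma 8 and $\gamma^{t-1}\le B_t$, the resulting variable $\Omega_t$ satisfies
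$$\mathbb E\Omega_t\lesssim\gamma^{t-1}B_t\sqrt{dS/k}\,\log^2(2k)+\gamma^{2(t-1)}k\beta_\ell\le w_t^2\delta^2.$$

For any $P^\circ\in\mathcal K$, the quantity $|(P^\circ-P)U_t(z)|$ is bounded both by $\gamma^{t-1}$ and by $2B_tW_\rho(P^\circ(\cdot|z),P(\cdot|z))$. Multiplying the two bounds gives
$$\|(P^\circ-P)U_t\|_2^2\le2w_t^2\int W_\rho\big(P^\circ(\cdot|z),P(\cdot|z)\big)\,d\mu(z).$$

Sum the inequalities of Lemma 7 with weights $1/w_t$. Since $\widehat P_j$ minimizes (4) to within $1/n$,
$$\sum_{t<j}\frac{\|(\widehat P_j-P)U_t\|_2^2}{w_t}\le\sum_{t<j}\frac{\|(P^\circ-P)U_t\|_2^2+\Omega_t}{w_t}+\frac1n.$$
Take expectations and then the infimum over $P^\circ$. As $w_1\ge1$, the left side has expectation $\lesssim\delta^2\sum_{t<j}w_t$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t<j}\|(\widehat P_j-P)U_t\|_2\lesssim\delta\sum_{t<j}w_t.$$

Finally, $B_t\le\kappa t(1\vee\gamma\lambda)^{t-1}$, so $w_t^2\le\kappa t(1\vee\gamma^2\lambda)^{t-1}$. Thus (8) yields
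$$\max_{j\le J}\mathbb E\|\varepsilon_j\|_2\lesssim\sqrt\kappa\,J^{3/2}(1\vee\gamma^2\lambda)^{(J-1)/2}\delta.$$
Proposition 5 proves the theorem. Every step also applies to a subclass of $\mathcal K$.

For the corollary, put $s=n/(dS)$. We have $\mathcal E=0$, $k\ge n/(2J\ell_n)$ and $k\beta_{\ell_n}\le1/n$. Therefore
$$\delta\lesssim(J\ell_n/s)^{1/4}\log n.$$
The choice of $J$ gives $\gamma^J\le s^{-\theta}$ and $J\lesssim\log n/(1-\gamma)$. It also gives
$$(1\vee\gamma^2\lambda)^{(J-1)/2}\le s^{1/4-\theta}.$$
Indeed, both sides equal one when $\gamma^2\lambda\le1$. Otherwise the inequality follows from $J-1\le\log s/(2\log\lambda)$. Substitution into Theorem 10 finishes the proof. ■

### A.5 Proof of Theorem 13

We show that $\mathcal T\widehat Q_{j-1}$ lies in the $L^2(\mu)$ closure of $\mathcal F_j$. For $j=1$, it equals $r\in\mathcal F_1$.

For $j\ge2$, put $v=\max_a\widehat Q_{j-1}(\cdot,a)$. By Lemma 1(b) and a binary tree of the maxima in (2),
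$$v\in\mathcal F(L_{j-1}+l_A,\,3^{l_A}M_{j-1}).$$
Draw independent copies $\psi^{(1)},\dots,\psi^{(m)}$ of the random network that generates $P$. The function
$$r+\frac\gamma m\sum_{i=1}^mv\circ\psi^{(i)}$$
has depth $L_j$, budget $M+\gamma\bar MM_{j-1}=M_j$, and values in $[0,1/(1-\gamma)]$. Its expected squared distance from $\mathcal T\widehat Q_{j-1}$ is at most $1/\{m(1-\gamma)^2\}$. This proves the closure claim.

Lemmas 1(c) and 7 now give
$$\mathbb E\|\varepsilon_j\|_2^2\lesssim\frac{M_J}{1-\gamma}\sqrt{\frac{L_J+2+\log(d+1)}k}+\frac1{n(1-\gamma)^2}.$$
The choice of $J$ and $\theta'$ implies
$$M_J\le MJ(1\vee\gamma\bar M)^{J-1}\le MJ\,n^{1/2-2\theta'},\qquad\gamma^J\le n^{-\theta'}.$$
Use $k\ge n/(2J\ell_n)$ and $J=O(\log n)$, and apply Proposition 5. ■

### A.6 Proof of Theorem 14

In our construction, a hidden sign determines which action is more likely to emit a small signal. The dynamics amplify that signal while carrying it up a binary tree to the coordinate that pays the reward.

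**Step 1: Parameters and signals.** Let $N=2^m$ and $K=8(m+1)^2$, with parameters chosen as follows.

| | For (5) | For (6) |
|---|---|---|
| $N$ is the least power of two at least | $\sqrt{n/D}$ | $n/D$ |
| bias $\Delta$ | $1/(2\sqrt N)$ | $1/2$ |
| amplitude $\eta$ | $1/K$ | $1/(K\sqrt N)$ |
| delay $T$ | $h$ | $h\vee\lceil\log N/(2\log\lambda)\rceil$ |

Put $q=1/(2T)$. In both cases,
$$1\le m\le\log_2n,\qquad\Delta\le\tfrac12,\qquad4n\Delta^2\le DN,\qquad c_0/\log n\le q\le\tfrac12.\tag{9}$$

The problems are indexed by signs $\omega=(\omega_{i,u})$, with $1\le i\le D$ and $u\in\{0,1\}^m$. Put $f_i(u,a)=\omega_{i,u}(2a-1)$, and expand it in parities:
$$f_i=\sum_\alpha\widehat f_i(\alpha)\chi_\alpha,\qquad\chi_\alpha(v)=(-1)^{\alpha\cdot v},\qquad\alpha,v\in\{0,1\}^{m+1}.$$
At most $N$ coefficients are nonzero, and their squares sum to one. Hence $\sum_\alpha|\widehat f_i(\alpha)|\le\sqrt N$. By (3), $\chi_\alpha$ agrees on binary inputs with $\Lambda_{m+1}(\alpha\cdot v/(m+1))\in\mathcal F(1,K)$. This extends $f_i$ to a member of $\mathcal F(1,K\sqrt N)$.

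Define a random network $\widetilde f_i$ as follows.

- For (5), it equals $\operatorname{sign}(\widehat f_i(\alpha))\chi_\alpha$ with probability $\Delta|\widehat f_i(\alpha)|$.
- For (6), it equals $f_i$ with probability $1/2$.

With the remaining probability, it is a uniformly random constant $\pm1$.

In both cases, $g_i=\eta(1+\widetilde f_i)/2$ belongs to $\mathcal F(1,1)$. On binary inputs it takes values in $\{0,\eta\}$, and
$$\mathbb P\{g_i(u,a)=\eta\}=\frac{1+\Delta\,\omega_{i,u}(2a-1)}2.\tag{10}$$

**Step 2: The dynamics.** The state is
$$x=(p,u,y)\in[0,1]^D\times[0,1]^m\times[0,1]^{2D-1}.$$
Together with the action, this uses $3D+m\le d$ coordinates. Any remaining coordinates are mapped to zero. The reward is $y_1$.

With probability $q$, the system restarts at a uniformly chosen *start state* $x_{i,u}=(\mathbf e_i,u,0)$, where $\mathbf e_i$ is a coordinate vector and $u\in\{0,1\}^m$. Otherwise, $p'=0$, $u'=0$ and
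$$\begin{aligned}
y'_{D-1+i}&=p_i\wedge\sigma(g_i(u,a)),&&1\le i\le D,\\
y'_v&=1\wedge\lambda(y_{2v}\vee y_{2v+1}),&&2\le v<D,\\
y'_1&=1\wedge\lambda(y_1\vee y_2\vee y_3).
\end{aligned}$$
Every realization maps into the cube and is $\lambda$-Lipschitz in $x$ for $\|\cdot\|_\infty$. By (2) and Lemma 1, it belongs to $\mathcal F(3,27\lambda)$. Thus $P\in\mathcal K$ and $r\in\mathcal G$.

From $x_{i,u}$, a step without restart either produces the zero state or places the value $\eta$ at leaf $i$. After $t$ further steps without restart, this value is $1\wedge\eta\lambda^t$. It occupies the root $y_1$ exactly when $t\ge h$. Actions have no effect between leaving a start state and the next restart.

**Step 3: Mixing and coverage.** Restarts give a unique stationary law $\mu$ under the uniform policy. Coupling the restarts gives $\beta_s\le(1-q)^{s-1}$.

A stationary state is a function of the time $\tau$ since the last restart, the pair $(i,u)$ drawn then, and the bit $\xi$ recording whether a signal was emitted. Use a dummy fair bit when $\tau=0$. Under the uniform policy, (10) shows that $(\xi,A)$ is uniform on four points and independent of $(\tau,i,u)$. In particular, $\mu$ does not depend on $\omega$, and each start state has probability $q/(DN)$.

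Restarts ignore states and actions. So under any sequence of policies started from $\mu$, the law of $(\tau,i,u)$ is unchanged. The conditional law of $(\xi,A)$ has density at most $4$ relative to the uniform law. Therefore the state-action density relative to $\mu$ is at most $4$, and its $L^2(\mu)$ norm is at most $2$. This proves $C_{\mu,\mu}\le2$.

**Step 4: The cost of a wrong action.** Couple the restarts from a state with a fresh signal and from the zero state. Their optimal values differ by
$$\Gamma=\sum_{t\ge h}\{\gamma(1-q)\}^t(1\wedge\eta\lambda^t)\ge\frac{\gamma^T}{2K},$$
because $T\ge h$, $(1-q)^T\ge1/2$ and $\eta\lambda^T\ge1/K$. By (10), the two actions at $x_{i,u}$ have optimal values differing by $\gamma(1-q)\Delta\Gamma$, and $\omega_{i,u}$ determines the better one.

Let $\operatorname{err}(\pi)$ be the probability that $\pi$ chooses the worse action at a uniformly chosen start state. Every state-action pair leads to such a state with probability $q$. Since $Q^\pi\le Q^*$, we obtain, pointwise,
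$$Q^*-Q^\pi\ge\gamma^2q(1-q)\Delta\Gamma\operatorname{err}(\pi).\tag{11}$$

**Step 5: The signs cannot be recovered.** Let $\omega$ and $\omega'$ differ only at $(i,u)$. On the support of $\mu$, their kernels differ only at the state $x_{i,u}$. There, the Kullback–Leibler divergence is at most
$$\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2.$$
The initial laws agree. By the chain rule and (9), the divergence between the two data laws is at most
$$\frac{4nq\Delta^2}{DN}\le\frac12.$$
This holds both for a trajectory and for independent transitions.

By Pinsker's inequality, the total variation distance is at most $1/2$. So the two probabilities of choosing the wrong action at $x_{i,u}$ sum to at least $1/2$. Averaging over $(i,u)$ and $\omega$, as in Assouad's method, every estimator has some $\omega$ with $\mathbb E\operatorname{err}(\widehat\pi)\ge1/4$.

For this $\omega$, (11) gives
$$\mathbb E\|Q^*-Q^{\widehat\pi}\|_{L^1(\mu)}\ge\frac{\gamma^2q}{16K}\,\Delta\gamma^T\ge c(\log n)^{-3}\Delta\gamma^T.$$
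With the first choice of parameters, $T=h$ and $N<2\sqrt{n/D}$, which proves (5). With the second, $N<2n/D$ and $\gamma^T\ge\min\{\gamma^h,\gamma N^{-\theta}\}$, which proves (6). ■
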